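\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CP}{\mathcal P}
\newcommand{\CS}{\mathcal S}
\newcommand{\CT}{\mathcal T}
\newcommand{\BN}{\mathbb N}
\newcommand{\BR}{\mathbb R}
\newcommand{\BZ}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{exam}{Example}

\title{\textsc{Scattered packets in wormhole routing}\\
The Long-Run Worst Case under Convex Packet Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The packet curves of Farhi and Gaujal bound the data carried by consecutive packets of a flow. In a wormhole switch, however, the packets that block an input are scattered through their flow. We ask how much data $k$ packets, chosen freely among $n$ consecutive ones, can carry. We assume that lengths are real and that, up to rounding, the minimum packet curve is convex and the maximum one is concave, with finitely many pieces. First, we prove that the evenly spread choice is the worst in the long run, although the problem is not multimodular. A Euclid-like recursion then gives the answer for all $k$ and $n$, up to an additive constant. Second, we show that the known bound on the mean of service after packetization can fail, and we prove an asymptotic replacement. Finally, we give a condition for a binary wormhole switch to have bounded delays for all burst sizes. Apart from its boundary, the condition is also necessary when both inputs have the same packet rate and lengths are bounded below only by minima smaller than the largest mean lengths.
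\end{abstract}

\textbf{Keywords} Network Calculus, Packet Curves, Wormhole Routing, Balanced Words.

\section*{Introduction}

Farhi and Gaujal~\cite{FG} introduced \emph{packet curves} to describe flows whose packets have different lengths, and applied them to a wormhole switch with FIFO inputs and round-robin outputs. The curves were developed further in~\cite{BFG,BBC}. Related worst-case analyses exist for SpaceWire networks~\cite{FFF} and for round-robin servers~\cite{TLB}. As far as we know, these works bound interfering packets either one at a time, by the maximum length, or as a consecutive group.

Consecutive groups suit an ordinary server, where a backlogged flow is delayed by every packet served. A wormhole input is different. While it sends to one output, a competing flow can get rid of its short packets on another output, and keep its long packets for blocking. This leads to the following question. \emph{Given the packet curves, how much data can $k$ packets out of $n$ consecutive ones carry, and which $k$ are the worst?}

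We answer it for piecewise affine curves with a convex minimum curve and a concave maximum curve, the shapes used for calculations in~\cite{FG}. The maximum lies between $n\Phi(k/n)$ and $n\Phi(k/n)+\beta$. Here $\beta$ is an explicit constant, and $\Phi$ is the long-run value of the \emph{balanced} choice, which spreads the $k$ packets as evenly as possible (Theorem~\ref{main}). Without convexity the balanced choice need not be the worst.

The classical optimality theorem for balanced sequences is due to Hajek~\cite{Haj}, and was extended by Altman, Gaujal and Hordijk~\cite{AGH}. It requires a multimodular cost, and ours is not (Example~\ref{notmulti}). We show instead that the dual problem belongs to a class that reproduces itself when a word is replaced by the sequence of its run lengths. That balanced words reproduce themselves in this way is classical~\cite{Lot}. Without a maximum packet curve, the dual is a form of the offline parking permit problem~\cite{Mey}. The uncrossing that we apply to it is familiar from transport with concave costs on the line~\cite{McC}.

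We then return to the two problems of~\cite{FG} in which scattered packets matter: the minimum mean of service and the binary switch.

\section{Packet curves}

Consider a flow with real packet lengths $L_1,L_2,\ldots$, and let $\CP(x)$ be the number of packets completed within its first $x$ units of data. Curves $\pi$ and $\Pi$ are minimum and maximum packet curves~\cite{FG} if $\pi(y-x)\leq\CP(y)-\CP(x)\leq\Pi(y-x)$ for $x\leq y$. We take
$$\pi(x)=\Big\lfloor\max_i\,(x-b_i)^+/a_i\Big\rfloor,\qquad
\Pi(x)=\Big\lceil\min_j\,(x+d_j)/e_j\Big\rceil,$$
with finitely many pieces, $b_i,d_j\geq0$, and $0<e_j\leq a_i$ for all $i,j$. We call such a pair \emph{convex}. If the origin is counted as the end of a packet, these curves express the following condition, which is the form we work with.

\begin{defi}
Let $U(n)=\min_i(a_in+b_i)$ and $u(n)=\max_j(e_jn-d_j)$. A finite or infinite sequence of lengths is \emph{admissible} if any $n\geq1$ consecutive terms have a sum between $u(n)$ and $U(n)$.
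\end{defi}

We put $l^{\max}=U(1)$ and $l^{\min}=u(1)$, and assume $l^{\min}>0$. We also put $\beta=\max_ib_i$. The largest mean length is $\bar l=\min_ia_i$. A finite admissible sequence stays admissible when packets of length $\bar l$ are appended.

\begin{defi}
For $w\in\{0,1\}^n$, let $V(w)$ be the maximum of $\sum_tw_tL_t$ over admissible $L_1,\ldots,L_n$. Packet $t$ is \emph{marked} if $w_t=1$. Let $B(k,n)$ be the maximum of $V(w)$ over the words of length $n$ with $k$ ones.
\end{defi}

For integers $k$ and $n\geq1$, the \emph{balanced word} $M(k,n)$ has letters
$$\lceil tk/n\rceil-\lceil(t-1)k/n\rceil,\qquad t=1,\ldots,n.$$
We use two facts about it, for $0\leq k\leq n$. Both hold because its first $t$ letters contain $\lfloor t(n-k)/n\rfloor$ zeros. First, exchanging $0$ and $1$ in $M(k,n)$ gives the reversal of $M(n-k,n)$. Second, if $k<n$, its $j$-th zero is at position $j+\lceil jk/(n-k)\rceil$, so that
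\begin{equation}\label{runs}
M(k,n)=1^{x_1}0\,1^{x_2}0\cdots1^{x_{n-k}}0\qquad\text{with } x=M(k,n-k).
\end{equation}

\begin{exam}\label{notmulti}
Take $u(n)=n$ and $U(n)=\min(5n+6,4n+9)$. Then
$$V(1000110)=27,\quad V(0100110)=27,\quad V(1000101)=31,\quad V(0100101)=30.$$
The values are attained with unmarked lengths $1$ and marked lengths $(11,5,11)$, $(11,5,11)$, $(11,9,11)$ and $(11,8,11)$. They are optimal because $U(1)=11$, $U(2)=16$, $U(3)=21$ and $U(6)=33$. The second and third words each shift one mark of the first word, and the fourth shifts both. Multimodularity of $-V$ would require $27+31\leq27+30$.
\end{exam}

\begin{exam}
Suppose that lengths lie in $[1,3]$ and that three consecutive packets carry at most $6$. This constraint is not convex. Marking every other packet gives at most $5/4$ marked data per packet in the long run, since two successive marked packets carry at most $5$. Now take a long repetition of $3,1,1$ followed by an equally long repetition of $3,2,1$, and mark the lengths $2$ and $3$. Again half of the packets are marked, but this gives $4/3$.
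\end{exam}

\section{Tariffs and balanced words}

The dual of the linear program defining $V(w)$ is a problem of covering $w$ by signed intervals. We study it in a general form, in which letters are arbitrary integers.

\begin{defi}
A \emph{tariff} $(\eps,b,p)$ consists of a sign $\eps=\pm1$, a fee $b\geq0$, and an affine price $p:\BZ\to\BR$. A finite set $\CT$ of tariffs is \emph{ordered} on $A\subset\BZ$ if its prices are totally ordered pointwise on $A$, and those of the negative tariffs are at most those of the positive tariffs on $A$.

A \emph{plan} on $w\in\BZ^n$ is a finite family of nonempty intervals $I\subset\{1,\ldots,n\}$, each with a tariff $(\eps_I,b_I,p_I)\in\CT$, whose \emph{multiplicity} $m=\sum_I\eps_I\mathbf 1_I$ takes values in $\{0,1\}$. Its cost is $\sum_I(b_I+\eps_Ip_I(I))$, where $p(I)=\sum_{t\in I}p(w_t)$. The infimum of the costs is denoted by $C_\CT(w)$, or $C(w)$.
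\end{defi}

We have $C\leq0$ and $C(vw)\leq C(v)+C(w)$. Hence $\bar C(w)=\lim_NC(w^N)/N$ exists in $[-\infty,0]$. It is invariant under reversal. It is also invariant under rotation, because $C((vw)^{N+1})\leq C((wv)^N)$.

\subsection{Reduced plans}

We write intervals as $(s,t]$, with endpoints $0\leq s<t\leq n$. A positive interval has \emph{tail} $s$ and \emph{head} $t$. A negative interval has tail $t$ and head $s$. With $m(0)=m(n+1)=0$, the difference $m(z+1)-m(z)$ is the number of tails at $z$ minus the number of heads at $z$. Whenever an operation below produces an empty interval, we discard it and save its fee.

A plan is \emph{reduced} if any two of its intervals are nested or disjoint, and have no endpoint in common. Then $m$ rises from $0$ to $1$ at each tail and falls at each head. Signs alternate along nested intervals, and the outermost ones are positive.

\begin{prop}\label{reduce}
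Let $\CT$ be ordered on the letters of the words considered.
\begin{enumerate}
\item Every plan can be replaced by a reduced plan with the same multiplicity, without increasing the cost or the total length of the intervals. In particular, $C$ is attained.
\item If the positive tariffs have fees at most $\beta$, where $\beta\geq 0$, then $C(v)+C(w)\leq C(vw)+\beta$.
\end{enumerate}
\end{prop}

\begin{proof}
1. We use two moves.
\begin{itemize}
\item[(a)] Let $I$ be positive and $J$ negative, with $I\cap J\neq\emptyset$. If $I\setminus J$ and $J\setminus I$ are intervals or empty, they replace $I$ and $J$. The cost falls by at least $(p_I-p_J)(I\cap J)\geq0$.
\item[(b)] Let $I$ and $J$ have the same sign, not be nested, and have an interval as union. Replace them by $I\cup J$ and $I\cap J$. The union gets the tariff with the smaller $\eps p$, and the intersection gets the other one. The cost does not increase.
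\end{itemize}
Both moves preserve $m$. Move (a) lowers the total length. Move (b) preserves it and raises the sum of the squared lengths. So the process stops. At that point the intervals are nested or disjoint, and no point is both a head and a tail. Since $m$ jumps by at most $1$, all endpoints are distinct. There are finitely many reduced plans, so $C$ is attained.

2. Take an optimal reduced plan on $vw$. The intervals meeting both $v$ and $w$ form a chain $I_1\supset J_1\supset I_2\supset J_2\supset\cdots$, with the $I$'s positive and the $J$'s negative. Cut each of them in two at the junction, paying its fee a second time. On the left, apply move (a) to the pairs $(I_1,J_1),(I_2,J_2),\ldots$, which saves the fees of $J_1,J_2,\ldots$. On the right, apply it to $(I_2,J_1),(I_3,J_2),\ldots$, which saves the fees of $I_2,I_3,\ldots$. We obtain plans on $v$ and on $w$, at an extra cost of at most the fee of $I_1$.
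\end{proof}

In a reduced plan, moving one endpoint by one step gives a plan again. This switches $m(t)$ at one position $t$. Apart from a fee that may be saved, the cost changes by $p(w_t)$ if $m(t)$ becomes $1$, and by $-p(w_t)$ if it becomes $0$.

\begin{prop}\label{prune}
Let $\CT$ be ordered on $\{0,1\}$. Removing the tariffs with $\eps p\geq0$ on $\{0,1\}$ does not change $C$ on binary words. After this removal, one of the following holds.
\begin{enumerate}
\item There is an affine $f$ such that $\bar C(w)\leq\sum_tf(w_t)$ for all integer words, with equality for binary words.
\item A positive tariff remains, and either all prices satisfy $p(1)<0<p(0)$, or all satisfy $p(0)<0<p(1)$.
\end{enumerate}
\end{prop}

\begin{proof}
On a binary word, take an optimal plan of least total length, and reduce it. An interval with $\eps p\geq0$ could be shortened at no extra cost, so there is none.

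If no positive tariff remains, only the empty plan exists, and we take $f=0$. Otherwise let $p_*$ be the least price of a positive tariff. If $p_*\leq0$ on $\{0,1\}$, no negative tariff remains, and we take $f=p_*$. Indeed, one interval covering $w^N$ gives the inequality, and on a binary word disjoint positive intervals cannot cost less than the sum of $p_*$ over the word.

In the remaining case $p_*$ takes both signs, say $p_*(1)<0<p_*(0)$. Every positive tariff has $p(0)>0$, hence $p(1)<0$ since it was not removed. Every negative tariff has $p(1)<0$, hence $p(0)>0$ for the same reason.
\end{proof}

We call $\CT$ \emph{standard} if it is ordered on $\{0,1\}$ and all its prices satisfy $p(1)<0<p(0)$. For a standard $\CT$, an optimal reduced plan on $v\in\{0,1\}^n$ satisfies
\begin{equation}\label{ends}
v_zv_{z+1}=01\ \text{ at every tail } z,\qquad v_zv_{z+1}=10\ \text{ at every head } z,
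\end{equation}
where $v_0=v_{n+1}=0$. Otherwise $m(t)\neq v_t$ at a position $t$ next to an endpoint, and moving that endpoint across $t$ would lower the cost.

\subsection{From integer words to binary words, and back}

\begin{prop}\label{track}
Let $\CT$ be standard, and let $w\in\BZ^n$ have sum $k$, with $0\leq k\leq n$. Then some $v\in\{0,1\}^n$ with sum $k$ satisfies $\bar C(w)\leq\bar C(v)$.
\end{prop}

\begin{proof}
Let $H_t$ be the partial sums of $www\cdots$. Given an integer $K_0$, put $K_t=K_{t-1}+v_t$, where $v_t=1$ if $K_{t-1}<H_t$ and $v_t=0$ otherwise. Then
\begin{equation}\label{HK}
v_t=1\Rightarrow K_t\leq H_t,\qquad v_t=0\Rightarrow K_t\geq H_t.
\end{equation}
The map $K_0\mapsto K_n-k$ is nondecreasing on $\BZ$. It adds $n-k\geq0$ to very negative integers, and subtracts $k\geq0$ from large ones. So it has a fixed point, which we take as $K_0$. Then $v_t$ and $H_t-K_t$ have period $n$, and $v=v_1\cdots v_n$ has sum $k$.

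Take an optimal reduced plan on $v^N$, and use it on $w^N$. For either sign, the cost of an interval with tail $s$ and head $t$ changes by
$$(p(1)-p(0))\,\big[(H_t-K_t)-(H_s-K_s)\big].$$
By (\ref{ends}) and (\ref{HK}), this is nonpositive if $s\geq1$. At most one interval has $s=0$, and its change is bounded independently of $N$. Hence $C(w^N)\leq C(v^N)+O(1)$.
\end{proof}

\begin{prop}\label{derive}
Let $\CT$ be standard, and let $q\in\BN=\{0,1,\ldots\}$. There are an affine function $h$ and a set $\CT'$ of at most $|\CT|$ tariffs, ordered on $\{q,q+1\}$, such that for every word $x$ over $\BN$,
$$C_\CT(1^{x_1}0\cdots1^{x_r}0)\leq\sum_{j=1}^rh(x_j)+C_{\CT'}(x).$$
Equality holds if all $x_j$ belong to $\{q,q+1\}$.
\end{prop}

\begin{proof}
Let $v=1^{x_1}0\cdots1^{x_r}0$, and call $1^{x_j}0$ its $j$-th \emph{block}. Let $P$ be an optimal reduced plan on $v$. It satisfies (\ref{ends}).

\emph{Step 1: the price of a zero.} Let $\kappa$ be the maximum of $0$ and of the numbers $p(0)-b$ over the negative tariffs. Replace every price $p$ by $\hat p$, where $\hat p(0)=p(0)-\kappa$ and $\hat p(1)=p(1)$. This lowers the cost of a plan by $\kappa$ for each zero of multiplicity $1$. The same saving was available with the old prices, by adding a negative interval on each such zero. So $C(v)$ is unchanged, and $P$ is still optimal. We use the new prices from now on. They are ordered on $\{0,1\}$, and every negative tariff has $b\geq\hat p(0)$.

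\emph{Step 2: short tariffs.} Call a positive tariff \emph{short} if $b<\hat p(0)$. Let $I$ be an interval of $P$ with a short tariff. Suppose that $I$ contains other intervals, and let $J$ be a maximal one. It is negative, and it begins with a zero by (\ref{ends}). Replace $I$ and $J$ by the two components of $I\setminus J$, with the tariff of $I$. The cost changes by
$$b_I-b_J-(\hat p_I-\hat p_J)(J)\leq(b_I-\hat p_I(0))-(b_J-\hat p_J(0))<0,$$
which is impossible. So $I$ contains no other interval. It contains no zero either, since removing that zero from $I$ would change the cost by $b_I-\hat p_I(0)<0$. By (\ref{ends}), $I$ is the run of ones of a block.

\emph{Step 3: plans on blocks.} Let $\CS$ consist of the tariffs
$$\big(\eps,\ b-\hat p(0),\ y\mapsto y\,\hat p(1)+\hat p(0)\big),$$
one for each tariff that is not short. Their fees are nonnegative, and $\CS$ is ordered on $\BN$. Let $\eta(y)$ be the minimum of $0$ and of the numbers $b+y\,\hat p(1)$ over the short tariffs. We claim that
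\begin{equation}\label{blocks}
C_\CT(v)=\min_Q\Big[\operatorname{cost}(Q)+\sum_{j:\,m_Q(j)=0}\eta(x_j)\Big],
\end{equation}
where $Q$ ranges over the plans on $x$ with tariffs in $\CS$.

We match a positive interval of $x$ with the union of its blocks minus their last zero. We match a negative interval of $x$ with the union of its blocks plus the preceding zero. Matched intervals have equal costs.

To prove $\geq$, delete from $P$ the intervals with short tariffs. Delete also the negative intervals that consist of a single zero, whose costs are nonnegative. The deleted intervals contain no others, so a plan $P'$ remains. By (\ref{ends}), each interval of $P'$ is matched with an interval of $x$. Let $Q$ be the family of these intervals. Each zero added or removed in the matching follows a $1$, so it is not the first letter of a block. Hence $m_Q(j)$ equals $m_{P'}$ at the first letter of block $j$, and $Q$ is a plan. The short intervals lie in distinct blocks $j$ with $m_Q(j)=0$, and each costs at least $\eta(x_j)$. Since $\eta\leq0$, the inequality follows.

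To prove $\leq$, we may take $Q$ reduced, by Proposition~\ref{reduce}. No negative interval then starts at the first block, so every interval of $Q$ has a match in $v$, possibly empty. The matched family has multiplicity $m_Q(j)$ on block $j$, with one exception: if $j$ is a head, the zero of block $j$ has multiplicity $m_Q(j)-1=0$. So this family is a plan. In each block with $m_Q(j)=0$ and $\eta(x_j)<0$, add the run of ones with its cheapest short tariff. This proves (\ref{blocks}).

\emph{Step 4: linearization.} Let $h$ be the affine function that agrees with $\eta$ at $q$ and $q+1$. Since $\eta$ is concave, $\eta\leq h$ on $\BN$. Moreover,
$$\sum_{j:\,m_Q(j)=0}h(x_j)=\sum_jh(x_j)-\sum_{I\in Q}\eps_Ih(I).$$
The result follows from (\ref{blocks}), with $\CT'$ obtained from $\CS$ by subtracting $h$ from every price.
\end{proof}

\begin{theo}\label{balanced}
Let $\CT$ be ordered on $\{q,q+1\}$, and let $qn\leq k\leq(q+1)n$. Then every $w\in\BZ^n$ with sum $k$ satisfies $\bar C(w)\leq\bar C(M(k,n))$. The right-hand side can be computed in $O(n(|\CT|+1))$ arithmetic operations.
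\end{theo}

\begin{proof}
We use induction on $n$, for all $\CT$, $q$ and $k$ at once. Subtracting $q$ from the letters, we may assume $q=0$. Remove tariffs as in Proposition~\ref{prune}. This preserves $\bar C(M(k,n))$ and can only increase $\bar C(w)$. In case 1 of that proposition we are done.

In case 2, substitute $1-y$ for each letter $y$ if necessary, so that $\CT$ is standard. This is allowed because $\bar C$ is invariant under reversal. By Proposition~\ref{track} we may assume that $w$ is binary. If $k\in\{0,n\}$, as is always the case for $n=1$, then $w=M(k,n)$.

Otherwise rotate $w$ into the form $1^{x_1}0\cdots1^{x_{n-k}}0$. The word $x$ has sum $k$ and length $n-k<n$. Apply Proposition~\ref{derive}, with $q=\lfloor k/(n-k)\rfloor$, to the powers of $x$ and of $M(k,n-k)$. As $h$ is affine, it has the same sum $S$ over $x$ and over $M(k,n-k)$. By the induction hypothesis and (\ref{runs}),
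$$\bar C_\CT(w)\leq S+\bar C_{\CT'}(x)\leq S+\bar C_{\CT'}(M(k,n-k))=\bar C_\CT(M(k,n)).$$

The last equality is a recursion with at most $n$ rounds, each linear in the number of tariffs. It ends either in case 1 of Proposition~\ref{prune}, or with a standard set and a constant word. In the latter case (\ref{ends}) gives $\bar C(0^n)=0$ and $\bar C(1^n)=np_*(1)$.
\end{proof}

\section{Scattered packets}

\subsection{The worst choice of packets}

For $w\in\{0,1\}^n$, let $\bar V(w)$ be the maximum of $\sum_{t\leq n}w_tL_t$ over the infinite admissible sequences of period $n$. We define
$$\Phi(k/n)=\bar V(M(k,n))/n.$$

\begin{theo}\label{main}
Let the packet curves be convex, and let $0\leq k\leq n$.
\begin{enumerate}
\item Among the binary words of length $n$ with $k$ ones, $M(k,n)$ maximizes $\bar V$.
\item $n\Phi(k/n)\leq B(k,n)\leq n\Phi(k/n)+\beta$.
\item $\Phi(k/n)$ depends only on the ratio $k/n$. It extends to a concave function on $[0,1]$ with $\Phi(0)=0$, $\Phi(1)=\bar l$, and slopes in $[l^{\min},l^{\max}]$.
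\item If the curves have $d$ pieces in all, $\Phi(k/n)$ can be computed in $O(dn)$ arithmetic operations.
\end{enumerate}
\end{theo}

\begin{proof}
Let $m$ be a binary word. The linear program defining $V(m)$ is feasible and bounded. Its constraint matrix has rows $\pm\mathbf 1_I$, with $I$ an interval. Such a matrix is totally unimodular, so the dual program has an integral optimal solution~\cite[Chapter 19]{Sch}. This says that $V(m)$ is the least cost of a plan of multiplicity $m$ for the tariffs $(+1,b_i,a_i)$ and $(-1,d_j,e_j)$, whose prices are constant.

Now let $\CT$ consist of the tariffs
$$(+1,\ b_i,\ y\mapsto a_i-l^{\max}y)\qquad\text{and}\qquad(-1,\ d_j,\ y\mapsto e_j-l^{\max}y).$$
This set is ordered on $\{0,1\}$. For a binary word $w$ with $k$ ones,
$$C(w)=\min_m\Big[V(m)-l^{\max}\sum_tm_tw_t\Big]=V(w)-kl^{\max}.$$
The minimum is reached at $m=w$, because $0\leq L_t\leq l^{\max}$ gives $V(w)\leq V(m)+l^{\max}\sum_t(1-m_t)w_t$. By Proposition~\ref{reduce},
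\begin{equation}\label{additive}
V(v)+V(w)-\beta\leq V(vw)\leq V(v)+V(w).
\end{equation}

Next, $\bar V(w)=\lim_NV(w^N)/N$. The inequality $\leq$ is clear. For the converse, take an optimal sequence for $w^N$, average its $N$ successive segments of length $n$, and extend the average periodically. The sum over a fixed window of the result is an average of $N$ bounded terms. All but a bounded number of them are window sums of the optimal sequence. So any limit point as $N\to\infty$ is admissible, and it has the required value.

Thus $\bar V(w)=\bar C(w)+kl^{\max}$, and items 1 and 4 follow from Theorem~\ref{balanced}. By (\ref{additive}), $\bar V(w)\leq V(w)\leq\bar V(w)+\beta$, which gives item 2.

For item 3, note that $M(Nk,Nn)=M(k,n)^N$. By (\ref{additive}),
$$B(k+k',n+n')\geq B(k,n)+B(k',n')-\beta.$$
Multiplying all arguments by $N$ and using item 2 gives concavity on the rationals. The slopes come from $l^{\min}\leq B(k+1,n)-B(k,n)\leq l^{\max}$. The values at $0$ and $1$ are immediate.
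\end{proof}

\begin{exam}\label{running}
Take $u(n)=n$ and $U(n)=\min(11n,5n+7)$, so that $\bar l=5$. The tariffs that survive Proposition~\ref{prune} are $(+1,7,5-11y)$ and $(-1,0,1-11y)$. For $0<k/n<1/2$, the first round has $\kappa=1$ and $h=0$, and only $(+1,3,4-6y)$ survives it. In the second round this tariff is short, with $\eta(y)=\min(0,3-2y)$. It applies to $n-2k$ runs of total length $k$. Interpolating $\eta$ between integers gives $\min(0,1-y,3-2y)$. This determines $\Phi$ on $[0,1/2]$, and item 3 determines the rest:
$$\Phi(\alpha)=\min\{11\alpha,\ 8\alpha+1,\ 3\alpha+3,\ \alpha+4\}.$$
For $\alpha=2/5$, the worst case repeats the lengths $11,1,10,1,1$.
\end{exam}

\subsection{Minimum mean of service}

Let $\mu(X)$ be the average, over $0\leq x\leq X$, of the data contained in the packets completed by $x$. This is the mean of service after packetization of~\cite{FG}. Theorem~2 of~\cite{FG} bounds it below by the same average for the sequence whose packets end at $U(1),U(2),\ldots$. That bound can fail.

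\begin{exam}\label{meanex}
Take $\pi(x)=\lfloor\max(x/3,(x-1)/2)\rfloor$, so that $U(n)=2n+1$, and take $u(n)=n$. The proposed worst sequence is $3,2,2,\ldots$, with $\mu(7)=16/7$. The admissible sequence $3,1,3,1,\ldots$ has $\mu(7)=15/7$. The gap persists: $X/2-\mu(X)$ tends to $1$ for the first sequence and to $5/4$ for the second.
\end{exam}

Long packets can thus recur when short ones separate them. The function $\Phi$ measures how often they can do so.

\begin{coro}
For convex packet curves, every infinite admissible sequence satisfies the following.
\begin{enumerate}
\item For every convex nondecreasing $\varphi:\BR\to\BR$,
$$\limsup_n\frac1n\sum_{t\leq n}\varphi(L_t)\leq\int_0^1\varphi(\Phi'(\alpha))\,d\alpha.$$
This bound is best possible for each function $\varphi(x)=(x-\theta)^+$.
\item $\displaystyle\limsup_{X\to\infty}\Big(\frac X2-\mu(X)\Big)\leq\frac12\max_{0\leq\alpha\leq1}
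\frac{\int_0^\alpha\Phi'(s)^2ds+(1-\alpha)(l^{\min})^2}{\Phi(\alpha)+(1-\alpha)l^{\min}}.$
\end{enumerate}
\end{coro}

\begin{proof}
1. By Theorem~\ref{main},
$$\sum_{t\leq n}(L_t-\theta)^+\leq\max_k\,[B(k,n)-\theta k]\leq n\max_\alpha\,[\Phi(\alpha)-\theta\alpha]+\beta.$$
By concavity, the last maximum equals $\int_0^1(\Phi'-\theta)^+$. The periodic sequences that define $\Phi$ approach this value. On $[l^{\min},l^{\max}]$, a general $\varphi$ is a constant plus an integral of the functions $(x-\theta)^+$ against a finite positive measure.

2. Let $c$ be the maximum in the statement, and let $g(x)=x^2-cx$. For $x\geq l^{\min}$, the function $\varphi(x)=\max(g(x),g(l^{\min}))$ is convex and nondecreasing. Since $\Phi'$ is nonincreasing, there is an $\alpha$ such that
$$\int_0^1\varphi(\Phi')=\int_0^\alpha g(\Phi')+(1-\alpha)g(l^{\min})\leq0.$$
Item 1 gives $\sum_{t\leq n}L_t^2\leq c\sum_{t\leq n}L_t+o(n)$. Finally, integrating packet by packet gives $X/2-\mu(X)=\frac1{2X}\sum_{t\leq\CP(X)}L_t^2+O(1/X)$.
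\end{proof}

In Example~\ref{meanex}, $\Phi(\alpha)=\min(3\alpha,1+\alpha)$, and item 2 gives the exact value $5/4$. We do not claim that item 2 is tight for all curves.

\section{A wormhole binary switch}

We consider the switch of~\cite{FG}, with outputs of rate $1$ and zero latency. Flow $ij$ goes from input $i$ to output $j$, for $i,j\in\{1,2\}$. It has its own convex packet curves, which determine $\bar l_{ij}$ and $\Phi_{ij}$. At most $\sigma+\lambda_{ij}t$ of its packets arrive in any closed time interval of length $t$, where $\lambda_{ij}>0$.

Each input is an unbounded FIFO queue of whole packets, initially empty. It stands for the input buffer together with the data held back upstream. The first packet in the queue requests its output, and holds the input until it has been transmitted. An output does not idle while requested, and does not preempt. If both inputs request a free output, it chooses the one that it did not serve last.

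\begin{defi}
The switch is \emph{stable} if, for every $\sigma$, packet delays are bounded uniformly over all arrivals that satisfy these constraints.
\end{defi}

We write $i'=3-i$, set $\Phi_{ij}(\alpha)=\bar l_{ij}$ for $\alpha>1$, and define
$$G_i=\sum_{j=1}^2\Big[\lambda_{ij}\bar l_{ij}+\lambda_{i'j}\,\Phi_{i'j}(\lambda_{ij}/\lambda_{i'j})\Big].$$

\subsection{A stability condition}

\begin{theo}\label{stable}
If $G_1<1$ and $G_2<1$, then the switch is stable.
\end{theo}

\begin{proof}
A packet is present from its arrival up to, but excluding, its departure. Let $\tau_i(t)$ be the arrival time of the oldest packet present at input $i$, or $t$ if there is none. This function is nondecreasing. We must bound $W_i(t)=t-\tau_i(t)$. Call input $i$ \emph{clear} when $W_i=0$. Its clear times form a closed set that contains $0$.

Suppose that input 1 is never clear in $(s,t)$. At each instant of this interval it is transmitting, or it is blocked by a packet of input 2. All packets of flow $ij$ that are involved arrived in $[\tau_i(s),\tau_i(t)]$. Let $N_{ij}$ be the number of arrivals of that flow in that interval.

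By round robin, each packet of flow $1j$ is blocked by at most one packet of flow $2j$. So at most $N_{1j}$ of the $N_{2j}$ consecutive packets of flow $2j$ are blockers. Let $\theta_j\alpha+\nu_j$ be a supporting line of $\Phi_{2j}$ at $\lambda_{1j}/\lambda_{2j}$. We have $\theta_j,\nu_j\geq0$. By Theorem~\ref{main}, the blockers carry at most $\theta_jN_{1j}+\nu_jN_{2j}$ plus a constant. Flow $1j$ itself carries at most $\bar l_{1j}N_{1j}$ plus a constant. Writing $\Delta$ for increments from $s$ to $t$, we get
$$t-s\leq A_1\Delta\tau_1+D_1\Delta\tau_2+c,\qquad
A_1=\sum_j(\bar l_{1j}+\theta_j)\lambda_{1j},\quad D_1=\sum_j\nu_j\lambda_{2j}.$$
Here $A_1+D_1=G_1$, and $c>0$ depends only on the parameters. The same holds for input 2. After increasing the $D_i$ slightly, we have $D_i>0$ and $A_i+D_i\leq1-\zeta$ for some $\zeta>0$. Hence, if input $i$ is never clear in $(s,t)$,
\begin{equation}\label{drift}
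A_i\,\Delta W_i+D_i\,\Delta W_{i'}\leq c-\zeta(t-s).
\end{equation}

Put $K=(c/D_1+c/A_2)/\zeta$. Suppose that input 1 is clear at $t$ and that $W_2(t)>K$. Let $s$ be the last clear time of input 2 before $t$, so that $t-s\geq W_2(t)>K$. Let $t_0\leq s\leq t_1$ be the clear times of input 1 nearest to $s$. Apply (\ref{drift}) to input 1 on $(t_0,t_1)$, and to input 2 on $(t_1,t)$. Since $W_1$ vanishes at $t_0$, $t_1$ and $t$, and since $D_1,A_2<1$,
$$W_2(t)-W_2(t_0)\leq c/D_1+c/A_2-\zeta(t-t_0)<0.$$
So $t_0<t-K$ is again a clear time of input 1 with $W_2>K$. This cannot be repeated indefinitely.

Therefore $W_2\leq K$ whenever input 1 is clear. Applying (\ref{drift}) from the last such time gives $A_1W_1+D_1W_2\leq D_1K+c$ at all times.
\end{proof}

\subsection{Necessity of the condition}

To realize the worst case, input 2 must send its unmarked packets while input 1 uses the other output. The hypotheses below leave room for this.

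\begin{theo}\label{unstable}
Suppose that the rates are rational, with $\lambda_{21}\leq\lambda_{11}$ and $\lambda_{12}\leq\lambda_{22}\leq\lambda_{11}+\lambda_{12}$. Suppose also that, for the balanced marking, $\Phi_{22}(\lambda_{12}/\lambda_{22})$ is attained by a periodic sequence whose unmarked packets are shorter than $\bar l_{11}$. If $G_1>1$, then the switch is not stable.
\end{theo}

\begin{proof}
Flow $22$ follows the sequence of the hypothesis. Every other flow $ij$ has constant length $\bar l_{ij}$. Choose $T$ such that all $n_{ij}=\lambda_{ij}T$ are integers and $n_{22}$ is a multiple of the period.

At times $T,2T,\ldots$, input 1 receives a batch in the following order. Reading $M(n_{12},n_{22})$, we put a packet of flow $12$ for each $1$ and a packet of flow $11$ for each $0$. We then add $n_{11}-n_{22}+n_{12}\geq0$ packets of flow $11$. This pairs each marked packet of flow $22$ with a packet of flow $12$, and each unmarked one with a packet of flow $11$. We also pair $n_{21}$ packets of flow $21$ with distinct packets of flow $11$ in each batch.

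Fix a small $\delta>0$. The arrivals at input 2 are as follows.
\begin{itemize}
\item A packet of flow $21$, or a marked packet of flow $22$, arrives $\delta$ before its partner reaches the front of input 1. If its output is free, it starts at once. Otherwise input 1 is using that output, and round robin gives the next turn to input 2. In both cases the partner waits at least the length of this packet minus $\delta$.
\item An unmarked packet of flow $22$ arrives when its partner starts transmitting. Output 2 is then free. For small $\delta$, this packet leaves more than $\delta$ before its partner does.
\end{itemize}
By induction, input 2 is empty at each of these arrivals, as the two items require.

Serving a batch takes at least $TG_1-\delta(n_{12}+n_{21})$, which exceeds $T$ for small $\delta$. So input 1 never empties after time $T$, and its delays grow without bound. Flow $2j$ brings $n_{2j}$ packets in each of a succession of intervals longer than $T$. Hence all arrival constraints hold with $\sigma=2\max n_{ij}$.
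\end{proof}

\begin{coro}\label{region}
Suppose that $\lambda_{11}+\lambda_{12}=\lambda_{21}+\lambda_{22}$, that $u_{ij}(n)=nl^{\min}_{ij}$ for every flow, and that $\max l^{\min}_{ij}<\min\bar l_{ij}$. Then the switch is stable if $\max(G_1,G_2)<1$, and it is not stable if $\max(G_1,G_2)>1$.
\end{coro}

\begin{proof}
The first claim is Theorem~\ref{stable}. For the second, lower the rates slightly to rational values with equal input totals, keeping $\max(G_1,G_2)>1$. Number the inputs so that $G_1>1$, and the outputs so that $\lambda_{21}\leq\lambda_{11}$. The other inequalities of Theorem~\ref{unstable} follow from the equality of the totals. Unmarked packets can be shortened to $l^{\min}_{22}$ without losing admissibility, so that theorem applies.
\end{proof}

\begin{exam}
Give all four flows the curves of Example~\ref{running}. Let $\lambda_{11}=\lambda_{22}=\lambda$ and $\lambda_{12}=\lambda_{21}=\alpha\lambda$, with $0<\alpha\leq1$. The load of each port is $5(1+\alpha)\lambda$. By Corollary~\ref{region}, its critical value is
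$$\frac{5(1+\alpha)}{5+10\alpha+\Phi(\alpha)}.$$
The table compares it with the values given by two substitutes for $\Phi$. The first, $\min(11\alpha,5)$, charges either the maximum length for each blocker or the whole competing flow. It is safe but not always tight. The second, $5\alpha$, treats the blockers as consecutive packets. It accepts loads at which the switch is not stable.
\begin{center}
\begin{tabular}{|c||c|c|c|}
\hline
$\alpha$ & with $\min(11\alpha,5)$ & critical load & with $5\alpha$\\
\hline
$1/5$ & 0.652 & 0.652 & 0.750\\
\hline
$2/5$ & 0.522 & 0.530 & 0.636\\
\hline
$1/2$ & 0.500 & 0.517 & 0.600\\
\hline
$4/5$ & 0.500 & 0.506 & 0.529\\
\hline
\end{tabular}
\end{center}
\end{exam}

\end{document}
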